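# The Minimax Latency Regret of Client Selection with Prescribed Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a server selects $m$ out of $K$ clients at each iteration and waits for the slowest one. For the model to generalize, slow clients must take part too, so the server has to learn which clients to schedule together. We determine the cost of learning this when the latency distributions are unknown and the participation rates are prescribed. For uniform rates, $K\ge 2m\ge4$, and $n\ge K$ iterations, the minimax regret in total waiting time is

$$\Theta\Big(K\ln\big(1+\tfrac nK\big)+\frac{\sqrt{Kn}}{\ln (K/m)}\Big),$$

with absolute constants and no gap assumption. Prescribed participation thus takes the regret below the $\sqrt{Kn}$ order of ordinary bandits, and makes it logarithmic in large populations. More generally, we obtain the minimax rate as a function of the heterogeneity of the population. A single algorithm without exploration bonuses attains all these rates. We extend the upper bound to a soft trade-off between latency and generalization. We also show that a sorting rule attains the exact large-population constant, $\frac12(1-1/m)^m$.

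**Index Terms:** Federated learning, client selection, stragglers, combinatorial multi-armed bandit (MAB), minimax regret.

## I. Introduction

FL trains a shared model on data that stays with the clients [2]. The server can communicate with only $m$ clients at a time, and an iteration ends when the last of them responds. Always selecting fast clients shortens the iterations but fits the model to their data alone. Selecting at random represents all the data, but makes almost every iteration wait for a straggler.

Ben Ami, Cohen and Zhao [1] posed this tension as a MAB problem. They observed that once a slow client has been selected, the other channels may as well go to slow clients. This paper develops that observation into a complete regret characterization.

### A. Bandit Methods for Client Selection

The algorithm of [1] adds a history-dependent generalization bonus to an upper confidence bound. Its regret bound is $O(mK\ln n/\Delta_{\min}^2)$, where $\Delta_{\min}$ is an assumed resolution of the rewards. The benchmark is a genie that knows the mean speeds and optimizes one iteration at a time, given the learner's history. The follow-up [5] has a similar guarantee. Minimum participation rates are enforced by virtual queues in [3], [4], and tiers of similar clients are used as a heuristic in [6].

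Means do not determine the best schedule. Let $m=2$, let two clients have latency $1/2$, and let two have latency $0$ or $1$ with equal probability. All means agree. Yet pairing like with like costs $5/8$ per iteration, and pairing across costs $3/4$.

The expected maximum itself is treated in the combinatorial MAB literature [7]. The best general bounds we know are the recent $O(\sqrt{Kn}\,\ln^{3/2}(Kn))$ bounds of Hu and Ghuge [8] and Zhuo and Nagarajan [9] for strongly monotone problems. They rest on Hellinger stability of a policy's value, and are optimal up to logarithms for that class of problems. Learning to partition a whole population has been studied for agents with scalar types [10], [11]. To our knowledge, the minimax regret of minimizing latency under prescribed participation was not known.

### B. Main Contributions

- **An adaptive upper bound.** For arbitrary rates, a plug-in scheduler has regret $O(K\ln(1+n/K)+\sqrt{D^*Kn})$, where $D^*$ is the latency lost because the clients cannot be arranged in identical groups. For uniform rates, $D^*=O(1/\ln^2(K/m))$ in every population. For stochastically ordered clients, the regret is $O(K\ln(1+n/K)+\sqrt{mn})$.
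- **A matching lower bound.** For uniform rates, the bound is optimal jointly in $K$, $m$, $n$ and the heterogeneity level. This holds even against schedules that meet their quotas only at the horizon.
- **The latency–generalization trade-off.** The same worst-case upper bound holds when the rates are optimized against a quadratic generalization penalty. The benchmark is the best dynamic policy.
- **A low-complexity algorithm with the exact constant.** Sorting the clients by a few empirical quantiles is asymptotically minimax in large populations.

The main tool is a dimension-free stability inequality. It shows that the *square root* of the heterogeneity cost is Lipschitz in a Hellinger-type distance.

## II. System Model

There are $K$ clients and $m\ge2$ channels. At iteration $t$ the server selects a set $\mathcal A_t$ of $m$ clients and observes their latencies $\tau_{k,t}$. The iteration lasts $\tau_t=\max_{k\in\mathcal A_t}\tau_{k,t}$.

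The latency bound is normalized to one, so $\tau_{k,t}\in[0,1]$. Latencies are independent across clients and iterations. Client $k$ has an unknown cumulative distribution function (CDF) $F_k$, and we call $F=(F_k)$ the *instance*. A selection $S$ has expected duration

$$L_F(S)=\int_0^1\Big(1-\prod_{k\in S}F_k(s)\Big)ds .$$

The speed reward of [1] is covered by replacing $\tau$ with $1-\tau_{\min}/\tau$.

A policy maps the history $\mathcal H_t$ of selections and observations to a distribution $\nu_t$, from which $\mathcal A_t$ is drawn with fresh randomness. We write $L_F(\nu)$ for the mean of $L_F(S)$ under $\nu$, and likewise for other set functions. Let $c_{k,t}$ count the selections of client $k$ before iteration $t$, and let $c_k=c_{k,n+1}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## III. MAB-Based Formulation with Prescribed Participation

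### A. The Participation Requirement

Fix rates $p_k\in(0,1]$ with $\sum_kp_k=m$, and put $N=1/\max_kp_k$. For *uniform rates*, $p_k=m/K$ and $N=K/m$. Let $\mathcal P(p)$ be the set of distributions over selections that include each client $k$ with probability $p_k$.

A policy is **unbiased** if always $\nu_t\in\mathcal P(p)$. When $p_k$ is proportional to the size of client $k$'s data, the average of the selected updates is then an unbiased estimate of the full-participation update [12]. These are the rates toward which the generalization function of [1] steers.

The lower bound covers a wider class. A policy is **balanced** at horizon $n$ if, on every instance and for every $k$,

$$\mathbb E c_k=np_k,\qquad \mathbb E c_k^2\le 2(np_k)^2 .$$

Schedules that meet exact quotas in any adaptive order are balanced. So are unbiased policies, provided all $np_k\ge1$.

### B. The Heterogeneity Cost

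Let $\psi(F_k)=\int_0^1(1-F_k^m)\,ds$ be the expected maximum of $m$ copies of client $k$, a replication score in the sense of [13]. Define

$$D_F(S)=\int_0^1\Big(\frac1m\sum_{k\in S}F_k^m-\prod_{k\in S}F_k\Big)ds .$$

By the inequality of arithmetic and geometric means, $D_F(S)\in[0,1]$. For $\nu\in\mathcal P(p)$,

$$L_F(\nu)=\frac1m\sum_kp_k\psi(F_k)+D_F(\nu).\tag{1}$$

The first term does not depend on the schedule, so errors in estimating it do no harm. Put $D^*=\min_{\nu\in\mathcal P(p)}D_F(\nu)$.

**Proposition 1.** *Let $N\ge2$.*

*(i) Every instance has $D^*\le C/\ln^2N$.*

*(ii) If the CDFs are totally ordered pointwise, then $D^*\le3/N$.*

*(iii) If all latencies lie in a common set of $d+1\ge3$ values, then $D^*\le C_dN^{-2/d}$, where $C_d$ depends only on $d$.*

The proof is given in Appendix A.

### C. The Objective

Let $L^*=\min_{\nu\in\mathcal P(p)}L_F(\nu)$. If a policy has $\mathbb Ec_k=np_k$ for all $k$, the average of the laws of $\mathcal A_1,\dots,\mathcal A_n$ lies in $\mathcal P(p)$. Hence $nL^*$ is the least expected training time of any such dynamic policy, even one that knows $F$. The regret is

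$$R(n)=\mathbb E\sum_{t=1}^n\tau_t-nL^* .$$

## IV. The Proposed Plug-in Cohort Scheduling Algorithm

### A. Description of the Algorithm

The rates already force every client to be observed, so Plug-in Cohort Scheduling (PCS) uses no exploration bonus.

> **Algorithm 1 (PCS).** Initialize each $\hat F_k$ to any fixed CDF on $[0,1]$. For $t=1,2,\dots$:
> 1. Find $\nu_t\in\arg\min_{\nu\in\mathcal P(p)}L_{\hat F}(\nu)$.
> 2. Draw $\mathcal A_t\sim\nu_t$ and run the FL iteration.
> 3. For $k\in\mathcal A_t$, set $\hat F_k$ to the empirical CDF of client $k$'s observed latencies.

PCS is unbiased, and needs neither $n$ nor $D^*$.

### B. Regret Analysis

**Theorem 1.** *For all rates, instances and horizons, PCS satisfies*

$$R(n)\le 40K\ln\Big(1+\frac nK\Big)+18\sqrt{D^*Kn}.$$

The proof is given in Appendix B. With uniform rates, Proposition 1 bounds the second term by $32\sqrt{mn}$ for ordered populations. For latencies with $d+1$ values, it bounds that term by $C_d(m/K)^{1/d}\sqrt{Kn}$.

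The rates may also be chosen adaptively, for example from client availability or local losses. Suppose that $p_t$, possibly with zero entries, is fixed before iteration $t$ and used in step 1. Let $D_t^*$ be the corresponding value of $D^*$. Appendix B shows that the regret against the best schedules for the same rates is at most

$$20K(1+\ln n)+4\Big(5K(1+\ln n)\sum_t\mathbb ED_t^*\Big)^{1/2}.\tag{2}$$

The next theorem is our main result.

**Theorem 2.** *Take uniform rates, $K\ge2m\ge4$, $n\ge K$, and $m/K\le D_0\le1$. Then*

$$\inf_{\text{balanced policies}}\ \sup_{F:\,D^*\le D_0}R(n)=\Theta\Big(K\ln\Big(1+\frac nK\Big)+\sqrt{Kn}\,\min\Big\{\sqrt{D_0},\frac1{\ln(K/m)}\Big\}\Big),$$

*with absolute constants. PCS attains this rate.*

The proof is given in Appendix C. The choice $D_0=1$ includes all instances and gives the rate in the abstract. The regret is logarithmic while $n/K\le\max\{1/D_0,\ln^2(K/m)\}$, and eventually grows as $\sqrt n$.

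### C. Trading Latency against Generalization

We next let the server choose the rates. Put $\rho=m/K\le1/4$, and consider policies whose inclusion probabilities always lie in $[\rho/2,2\rho]$. For $\alpha>0$, define

$$\Phi(p)=\frac{\alpha}{m\rho}\sum_k(p_k-\rho)^2,\qquad V_n=\mathbb E\Big[\sum_{t=1}^n\tau_t+n\,\Phi\Big(\frac{c_1}n,\dots,\frac{c_K}n\Big)\Big].$$

The negative gradient of $\Phi$ is proportional to the generalization function of [1] with exponent one.

Write $p(\nu)$ for the inclusion probabilities of $\nu$. Let $V^*$ be the minimum of $L_F(\nu)+\Phi(p(\nu))$ over the permitted $\nu$. By Jensen's inequality, every permitted policy has $V_n\ge nV^*$.

**Theorem 3.** *Suppose step 1 of PCS minimizes $L_{\hat F}(\nu)+\Phi(p(\nu))$ over the permitted $\nu$. Then*

$$V_n-nV^*\le C\Big(1+\frac1\alpha\Big)K\ln\Big(1+\frac nK\Big)+\frac{C\sqrt{Kn}}{\ln(K/m)}+\frac{2\alpha K}m .$$

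The proof is given in Appendix D.

## V. Complexity Reduction by Sorting

Step 1 of PCS is a linear program with $\binom Km$ variables. In the logarithmic regime, a sort can replace it.

### A. Block Sampling and Signatures

Given an ordering of the clients, scan them and close a *block* whenever its total rate reaches $m/N$. Merge an unfinished last block with its predecessor. Each block $B$ then has total rate $W_B\in[m/N,3m/N]$.

*Block sampling* picks $B$ with probability $W_B/m\le3/N$. It then draws $m$ of its clients with inclusion probabilities $mp_k/W_B\le1$, for instance by systematic sampling [16]. The resulting distribution lies in $\mathcal P(p)$. For uniform rates, blocks have between $m$ and $2m-1$ clients, and we draw a uniformly random $m$-subset.

Let $J$ be the largest nonnegative integer with $22\cdot2^J\le\log_2N$, or $J=0$ if there is none. For a CDF $G$, define the quantiles

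$$q_{j,a}=\min\{s\in[0,1]:G(s)^{m/2}\ge a2^{-j}\},\qquad 1\le j\le J,\quad 1\le a\le2^j .$$

The *signature* of $G$ is the list of integers $\lfloor2^{3J-2j}q_{j,a}\rfloor$. It has $O(\ln N)$ entries. This encoding follows the classical bracketing argument for monotone functions [15, Thm. 2.7.5].

### B. The Sorted Cohort Scheduling Algorithm

Sorted Cohort Scheduling (SCS) orders the clients lexicographically by the signatures of their $\hat F_k$, breaks ties uniformly at random, and applies block sampling. It is unbiased. An iteration takes $O(K\ln^2K)$ operations, apart from updating the quantiles of $m$ clients.

**Theorem 4.** *(a) For any rates with $N\ge2$, SCS satisfies*

$$R(n)\le20K\ln(1+n/K)+Cn/\ln^2N .$$

*For uniform rates it is therefore minimax optimal in order over all instances when $K\le n\le K\ln^2N$.*

*(b) Fix $m\ge2$, take uniform rates, and let $n=uK$ with $u$ an integer. Then*

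$$\lim_{u\to\infty}\ \lim_{K\to\infty}\ \inf_{\text{unbiased policies}}\ \sup_F\frac{R(n)}{K\ln u}=\frac12\Big(1-\frac1m\Big)^m,$$

*where the inner limit may be read as either $\liminf$ or $\limsup$. SCS attains this constant.*

The proof is given in Appendix E. It shows that, in a large population, scheduling reduces to forecasting each client's latency under a proper scoring rule. For $m=2$ this rule is the continuous ranked probability score [21], up to an additive term that does not depend on the forecast.

## VI. Conclusion

We determined the minimax regret of latency-optimal client selection under uniform participation requirements. These requirements remove the need to explore and cancel the leading estimation error. What remains is a logarithmic forecasting cost and a square-root term weighted by the heterogeneity of the population.

The results assume independent latencies, and the absolute constants in Theorems 1–3 are not optimized. Unbiasedness controls the mean of the aggregated update but not its variance, which grouping can increase when data and speed are correlated. We leave open whether the square-root regime can be attained in polynomial time when $m$ grows.

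## Appendix A: Proof of Proposition 1

Put $g_k=F_k^{m/2}$ and $w_S=\max_{k\in S}g_k-\min_{k\in S}g_k$. We first show that

$$D_F(S)\le\int_0^1w_S(s)^2ds.\tag{3}$$

We use an inequality of Shisha and Mond [17]. Numbers $x\in[a,b]$ with $a>0$ satisfy $x+ab/x\le a+b$. So their arithmetic mean $A$ and harmonic mean $H$ satisfy

$$A-H\le a+b-(H+ab/H)\le(\sqrt b-\sqrt a)^2.$$

The geometric mean is at least $H$, so it is also within $(\sqrt b-\sqrt a)^2$ of $A$. This last conclusion is trivial when $a=0$. Applying it to the numbers $F_k(s)^m$ gives (3).

In each part we use block sampling.

**(ii)** Sort the clients by their CDFs. Then $\sum_Bw_B(s)\le1$ for every $s$, and each block has probability at most $3/N$. Apply (3).

**(iii)** Each $g_k$ is described by a point of $[0,1]^d$. As in [18], order these points along the Hilbert curve, which is Hölder continuous with exponent $1/d$. The block diameters then satisfy $\sum_B\operatorname{diam}(B)^d\le C_d$. There are at most $N$ blocks, so Hölder's inequality gives $\sum_B\operatorname{diam}(B)^2\le C_dN^{1-2/d}$. Apply (3).

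**(i)** Sort by signature. For fixed $j$, the entries form a nondecreasing sequence of length $2^j$ in $\{0,\dots,2^{3J-2j}\}$. The number of such sequences is at most $(2e\,8^{J-j})^{2^j}$. Multiplying over $j$ gives at most $2^{11\cdot2^J}\le\sqrt N$ signatures when $J\ge1$. When $J=0$ there is one signature. Hence the blocks containing more than one signature have total probability at most $3/\sqrt N$.

Suppose that the clients of $S$ share a signature and $w_S(s)>2^{-j}$. Then some level $a2^{-j}$ separates two of the values $g_k(s)$. So $s$ lies between the corresponding two quantiles $q_{j,a}$, in the interval of length $2^{2j-3J}$ specified by the signature. Thus $\{w_S>2^{-j}\}$ has measure at most $8^{j-J}$, and

$$\int_0^1w_S^2\le4^{-J}+\sum_{j=1}^J4^{1-j}8^{j-J}\le9\cdot4^{-J}.\tag{4}$$

Block sampling therefore has cost at most $9\cdot4^{-J}+3/\sqrt N\le C/\ln^2N$. ∎

## Appendix B: Proof of Theorem 1

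Write $\theta_k(s)=\arccos\sqrt{F_k(s)}$, and define $\hat\theta_k$ from $\hat F_k$ in the same way. Put $\xi_k=\int_0^1(\hat\theta_k-\theta_k)^2ds$.

**Lemma 1 (stability).** *For any two instances $F,\hat F$ and any $\nu\in\mathcal P(p)$,*

$$\Big|\sqrt{D_F(\nu)}-\sqrt{D_{\hat F}(\nu)}\Big|\le\eta:=\Big(2\sum_kp_k\xi_k\Big)^{1/2}.$$

*Proof.* The integrand of $D_F(S)$ is

$$\varphi(\theta)=\frac1m\sum_{i=1}^m\cos^{2m}\theta_i-\prod_{i=1}^m\cos^2\theta_i,$$

which is nonnegative on all of $\mathbb R^m$. Let $Z_1,\dots,Z_m$ be independent, each a sum of two independent random signs. Then

$$\prod_i\cos^2\theta_i=\mathbb E\cos\Big(\sum_iZ_i\theta_i\Big),\qquad\cos^{2m}x=\mathbb E\cos\Big(x\sum_iZ_i\Big).\tag{5}$$

Since $\mathbb EZ_i^2=2$, each of the two terms of $\varphi$ has second derivative at most $2\|v\|^2$ in absolute value in direction $v$. Therefore

$$0\le\varphi(\theta+v)\le\varphi(\theta)+\nabla\varphi(\theta)\cdot v+2\|v\|^2 .$$

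As in Glaeser's inequality [14], taking $v=-\nabla\varphi(\theta)/4$ gives $\|\nabla\varphi\|^2\le8\varphi$. Substituting this back gives

$$\sqrt{\varphi(\theta+v)}\le\sqrt{\varphi(\theta)}+\sqrt2\,\|v\|.$$

Now apply Minkowski's inequality over $(S,s)\sim\nu\times\mathrm{Uniform}[0,1]$, and exchange the roles of $F$ and $\hat F$. ∎

From now on, each client holds an i.i.d. list of latencies, whose $j$th entry is revealed at its $j$th selection. A superscript $(j)$ denotes a quantity computed from the first $j$ entries.

Under an unbiased policy, client $k$ is selected with probability $p_k$ given the past, the instance and all the lists. Its selection indicators are therefore i.i.d. and independent of the instance and the lists.

**Lemma 2 (estimation).** *For $j\ge0$,*

$$\mathbb E\xi_k^{(j)}\le\frac{5}{2(j+1)},\qquad \mathbb E\sup_{i\ge j}\xi_k^{(i)}\le\frac{10}{j+1}.$$

*Proof.* For $j=0$, use $\xi_k\le\pi^2/4$. For $j\ge1$, fix $s$ and write $x=F_k(s)$ and $\hat x=\hat F_k(s)$. If $x\in\{0,1\}$, there is no error. Otherwise, comparing an arc of at most a quarter circle with its chord gives

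$$(\hat\theta-\theta)^2\le\frac{\pi^2}8\Big[(\sqrt{\hat x}-\sqrt x)^2+(\sqrt{1-\hat x}-\sqrt{1-x})^2\Big]\le\frac{\pi^2}8\,\frac{(\hat x-x)^2}{x(1-x)} .$$

The right side has mean $\pi^2/(8j)$. Sample means form a reversed martingale, so by Doob's inequality the supremum costs a factor of at most four. ∎

Let $\eta_t$ be the value of $\eta$ at iteration $t$. Since $c_{k,t}$ is $\mathrm{Bin}(t-1,p_k)$, we have $\mathbb E[1/(c_{k,t}+1)]\le1/(tp_k)$. Lemma 2 then gives

$$\mathbb E\eta_t^2\le5K/t.\tag{6}$$

Let $\nu^*$ be optimal for $F$. By (1), $\nu_t$ minimizes $D_{\hat F}$. Two applications of Lemma 1 give

$$\sqrt{D_F(\nu_t)}\le\sqrt{D_{\hat F}(\nu_t)}+\eta_t\le\sqrt{D_{\hat F}(\nu^*)}+\eta_t\le\sqrt{D^*}+2\eta_t .$$

Hence

$$L_F(\nu_t)-L^*\le\min\{1,\ 4\eta_t\sqrt{D^*}+4\eta_t^2\}.\tag{7}$$

By (6), the expectation of (7) is at most

$$4\sqrt{\frac{5D^*K}t}+\min\Big\{1,\frac{20K}t\Big\}\le4\sqrt{\frac{5D^*K}t}+\frac{40K}{t+20K}.$$

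Summing over $t$ proves Theorem 1.

For adaptive rates, (7) holds at each iteration with $D_t^*$ in place of $D^*$. Moreover,

$$\sum_t\mathbb E\eta_t^2=2\sum_k\mathbb E\sum_{j<c_k}\xi_k^{(j)}\le2\sum_k\sum_{j<n}\mathbb E\xi_k^{(j)}\le5K(1+\ln n).$$

The Cauchy–Schwarz inequality now gives (2). ∎

## Appendix C: Proof of Theorem 2

The upper bound follows from Theorem 1 and Proposition 1(i). For the lower bound, fix a balanced policy. Put $u=n/K\ge1$, and let $\bar R$ be its worst regret over the instances with $D^*\le D_0$.

We use two priors, each with independent client parameters. The likelihood of $(\mathcal H_t,\mathcal A_t)$ is a product over clients, times factors that do not depend on the parameters. So the parameters remain independent given $(\mathcal H_t,\mathcal A_t)$, and each posterior depends only on that client's observations. Consequently,

$$\mathbb E[\tau_t\mid\mathcal H_t,\mathcal A_t]=L_{\bar F}(\mathcal A_t),\tag{8}$$

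where a bar over a client's quantity denotes its posterior mean. Also, $\mathbb E[c_k\mid F]=mu$ by balance.

### 1) The logarithmic term

Let client $k$ have latency $1$ with probability $q_k$, and $0$ otherwise. Draw $q_k$ uniformly from $I=[\frac1{4m},\frac1{2m}]$.

*The genie.* Sort by $q_k$ and use block sampling. The function $g=(1-q)^{m/2}$ is $(m/2)$-Lipschitz, and $m|I|/2=1/8$. The argument for Proposition 1(ii) gives $D^*\le3/(64N)\le D_0$ on every instance.

The range of $b<2m$ consecutive order statistics of $K$ uniform variables on $[0,1]$ has second moment

$$\frac{b(b-1)}{(K+1)(K+2)}\le\frac4{N^2}.$$

So (3) also gives $\mathbb ED^*\le1/(16N^2)$.

*The learner.* Here $\psi(q)=1-(1-q)^m$, and $\mu:=\min_I(-\psi'')\ge m^2/4$. By (8) and $D_{\bar F}\ge0$, the conditional duration of an iteration is at least $\frac1m\sum_{k\in\mathcal A_t}\psi(\bar q_k)$. By strong concavity, $\psi(\bar q_k)$ exceeds the posterior mean of $\psi(q_k)$ by at least $\mu/2$ times the posterior variance of $q_k$.

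Sum over $t$, and use $\mathbb E[c_k\psi(q_k)]=mu\,\mathbb E\psi(q_k)$ and (1). This gives

$$\bar R\ge\frac{\mu}{2m}\sum_k\sum_{j\ge0}\mathbb E\Big[\mathbf 1\{c_k>j\}\,(q_k-\bar q_k^{(j)})^2\Big]-n\,\mathbb ED^* .\tag{9}$$

Here and below, $mu$ is the product of $m$ and $u$.

Let $b_q$ be the $\mathrm{Bin}(j,q)$ mass function. By Cauchy–Schwarz, $\sum_i|\partial_qb_q(i)|\le\sqrt{j/(q(1-q))}$. Integrating over $I$ gives

$$\sum_i\max_{q\in I}b_q(i)\le1+\sqrt{j/m}.$$

The estimate $\bar q_k^{(j)}$ depends only on the number $i$ of ones, and the prior density is $4m$. Hence, for every $w>0$,

$$\mathbb P\big(|q_k-\bar q_k^{(j)}|\le w\big)\le8mw\big(1+\sqrt{j/m}\big).$$

Choose $w$ so that the right side equals $1/16$. Then $w^2\ge c/(m(m+j))$.

By balance and the Paley–Zygmund inequality, $\mathbb P(c_k>mu/2)\ge1/8$. So for $j\le mu/2$, the expectation in (9) is at least $w^2/16$. Summing over these $j$ yields, for an absolute constant $a_1>0$,

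$$\bar R\ge a_1K\ln(1+u)-\frac{Ku}{16N^2}.\tag{10}$$

### 2) The square-root term

We form well-separated clusters of clients. In each cluster, the server must decide which clients to schedule with a few known slow ones.

*Construction.* Split the clients into $M=\lfloor N/2\rfloor$ clusters, each of size at least $2m$. Let $r=8\lceil\log_2N\rceil$. The Varshamov–Gilbert bound [19, Lemma 2.9] provides at least $2^{r/8}\ge M$ words $b_i\in\{0,1\}^r$ at pairwise Hamming distance at least $r/8$.

On the $l$th of $r$ equal subintervals of $[0,\frac12)$, put $h_i=3-(l-1+b_{i,l})/r$. Each $h_i$ is nonincreasing with values in $[2,3]$, and

$$\int_0^{1/2}(h_i-h_{i'})^2\ge\Delta^2\quad(i\ne i'),\qquad\Delta=\frac1{4r}.$$

Set

$$\delta=\min\{\Delta/e,\sqrt{D_0/2}\},\qquad\varepsilon=\min\{\delta,\ a_0/\sqrt u\},$$

where $a_0$ is an absolute constant fixed below.

Each cluster has $\gamma m$ *anchors*, where $\gamma=\lfloor m/2\rfloor/m\in[\frac13,\frac12]$. Anchors have $\sigma_k=0$. The other clients have independent uniform signs $\sigma_k$.

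A client in cluster $i$ has $F_k=e^{-h_i/m}$ on $[0,\frac12)$, has $F_k=x_k$ on $[\frac12,1)$, and has $F_k(1)=1$. Here

$$x_k=\begin{cases}e^{-(1+\delta)/m}&\text{for anchors},\\ e^{-1/m}(1-\varepsilon\sigma_k/m)&\text{otherwise}.\end{cases}$$

These are valid CDFs, since $e^{-2/m}\le x_k<1$. The values $x_k^{m/2}$ differ by at most $3\delta/2$. Sampling within clusters and using (3) therefore gives $D^*\le2\delta^2\le D_0$.

*A bound for every selection.* Let $y$ be the fraction of anchors in $S$. Let $f$ be the fraction of $S$ outside its most represented cluster. Then $y\le\gamma+f$.

Let $h_S$ be the average of the profiles $h_i$ of the clients in $S$, and put $v_k=\int_0^{1/2}F_k^m$. Then

$$L_F(S)=1-\int_0^{1/2}e^{-h_S}-\frac{e^{-\delta y}}{2e}\prod_{k\in S}\Big(1-\frac{\varepsilon\sigma_k}m\Big).\tag{11}$$

At least a fraction $f$ of the ordered pairs in $S\times S$ lie in different clusters. So the variance of the profiles in $S$ integrates to at least $\Delta^2f/2$. Strong convexity of $e^{-x}$ on $[2,3]$ gives

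$$\int_0^{1/2}e^{-h_S}\le\frac1m\sum_{k\in S}v_k-\frac{e^{-3}\Delta^2f}4\le\frac1m\sum_{k\in S}v_k-\frac{\delta^2f}{4e}.\tag{12}$$

Let $\ell$ be the affine function agreeing with $e^{-\delta y}$ at $y=0$ and $y=\gamma$. The linear interpolation error formula gives $e^{-\delta y}\le\ell(y)+\delta^2f/2$.

Put $z_S=\frac1m\sum_{k\in S}\bar\sigma_k\in[-1,1]$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\varepsilon\le\delta$, we get

$$e^{-\delta y}\prod_{k\in S}\Big(1-\frac{\varepsilon\bar\sigma_k}m\Big)\le e^{-\delta y-\varepsilon z_S}\le\ell(y)+\frac{\delta^2f}2-\varepsilon z_S+2\delta\varepsilon|z_S|.\tag{13}$$

Substitute (12) and (13) into (11), applied to $\bar F$. The terms in $f$ cancel, leaving

$$L_{\bar F}(S)\ge\Lambda(S)+\frac{\varepsilon z_S-2\delta\varepsilon|z_S|}{2e},\qquad\Lambda(S):=1-\frac1m\sum_{k\in S}v_k-\frac{\ell(y)}{2e}.\tag{14}$$

The function $\Lambda$ is affine in the indicator vector of $S$. It therefore has the same mean $\Lambda_0$ under every distribution in $\mathcal P(p)$.

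*The learner.* Balance gives

$$\mathbb E\sum_t\Lambda(\mathcal A_t)=n\Lambda_0,\qquad \mathbb E\sum_tz_{\mathcal A_t}=\frac1m\sum_k\mathbb E[c_k\sigma_k]=0 .$$

A sign $\sigma_k$ changes only the atoms at $\frac12$ and $1$, each by at most $\varepsilon/m$. When the sign is replaced by zero, both atoms have mass at least $1/(3m)$. The $\chi^2$ divergence of either law from this reference law is thus at most $6\varepsilon^2/m$.

The quantity $\mathbb E|\bar\sigma_k^{(j)}|$ is the total variation distance between the two laws of $j$ samples. Pinsker's inequality, applied through the reference law, bounds it by $4\varepsilon\sqrt{j/m}$.

Take $A=384$ and $j_0=\lceil Amu\rceil$. Since $(c_k-j_0)_+\le c_k^2/(4j_0)$,

$$\mathbb E\sum_t|z_{\mathcal A_t}|\le\frac1m\sum_k\Big(\sum_{j<j_0}4\varepsilon\sqrt{j/m}+\frac{\mathbb Ec_k^2}{4j_0}\Big)\le n\Big(4A^{3/2}\varepsilon\sqrt u+\frac1{2A}\Big).$$

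With $a_0=1/(8A^{5/2})$, this is at most $n/384$. By (8) and (14),

$$\mathbb E\sum_t\tau_t\ge n\Lambda_0-\frac{n\delta\varepsilon}{384e}.\tag{15}$$

*The genie.* In each cluster, form a *core* consisting of the anchors and $(1-\gamma)m$ other clients. At least $m$ clients remain. Pair each non-anchor position of the core with a distinct remaining position, and swap the two clients if necessary so that the core receives the larger sign.

Select each core with probability $m/K$. Select a uniform $m$-subset of a cluster's remainder with probability equal to the size of that remainder divided by $K$. For every realization of the signs, this distribution $\nu$ lies in $\mathcal P(p)$.

Each selected set has $f=0$ and $y\in\{0,\gamma\}$, so (12) is an equality and $e^{-\delta y}=\ell(y)$. Within a fixed selected set of positions, the signs are independent. Their means are $0$ or $\frac12$ in a core, and $0$ or $-\frac12$ in a remainder.

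Let $\zeta_S$ be the average of these means. Since they do not have opposite signs, the product in (11) has expectation at least $1-\varepsilon\zeta_S$. Also, $\mathbb E_\nu\zeta_S=0$, and $\zeta_S=(1-\gamma)/2$ on cores. Hence

$$\mathbb E_\nu\big[e^{-\delta y}(1-\varepsilon\zeta_S)\big]=\mathbb E_\nu\ell(y)+\varepsilon\,\frac MN\,(1-e^{-\delta\gamma})\,\frac{1-\gamma}2\ge\mathbb E_\nu\ell(y)+\frac{\delta\varepsilon}{96}.$$

The last step uses $M/N\ge1/4$ and $1-e^{-\delta\gamma}\ge\delta/6$. Thus $\mathbb EL^*\le\Lambda_0-\delta\varepsilon/(192e)$. Combining this with (15), and writing $z=\delta\sqrt u$, we obtain

$$\bar R\ge\frac{n\delta\varepsilon}{384e}\ge cKz\min\{z,1\}.\tag{16}$$

### 3) Combining the bounds

The parameter $\delta$ has order $\min\{\sqrt{D_0},1/\ln N\}$. It therefore suffices to show that $\bar R\ge cK(\ln(1+u)+z)$.

Suppose first that $u\le8a_1N^2\ln2$. Then (10) gives $\bar R\ge\frac{a_1}2K\ln(1+u)$. This suffices when $z\le1$. When $z>1$, average it with (16).

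Otherwise, $\delta\ge c/\sqrt N$ gives $z\ge cu^{1/4}\ge c\ln(1+u)$, and (16) alone suffices. ∎

## Appendix D: Proof of Theorem 3

Put $\lambda=\alpha/(m\rho)$ and $V_F(\nu)=L_F(\nu)+\Phi(p(\nu))$. Let $\nu^*$ minimize $V_F$. Write $p^*=p(\nu^*)$, $p_t=p(\nu_t)$ and $G_t=V_F(\nu_t)-V^*$.

Both $V_F$ and $V_{\hat F}$ are quadratic objectives on a convex set. Optimality of $\nu^*$ and of $\nu_t$ therefore gives

$$\lambda\|p_t-p^*\|^2\le G_t\le(L_F-L_{\hat F})(\nu_t)-(L_F-L_{\hat F})(\nu^*)-\lambda\|p_t-p^*\|^2.\tag{17}$$

In particular, $G_t\le2$. Put $\eta_t^2=4\rho\sum_k\xi_k$, and expand the right side using (1).

By (5), $\cos^{2m}$ is $\sqrt{2m}$-Lipschitz, so $(\psi(F_k)-\psi(\hat F_k))^2\le2m\xi_k$. Completing the square gives

$$\frac1m\sum_k(p_{k,t}-p_k^*)\big(\psi(F_k)-\psi(\hat F_k)\big)-\lambda\|p_t-p^*\|^2\le\frac{\eta_t^2}{8\alpha}.$$

Each of $\nu_t$ and $\nu^*$ is optimal for its own rates, which are at most $2\rho$. By Proposition 1(i), both $D_{\hat F}(\nu_t)$ and $D_F(\nu^*)$ are at most $\kappa:=C/\ln^2(K/m)$. Lemma 1 then bounds each of the two heterogeneity terms in (17) by $2\sqrt\kappa\,\eta_t+\eta_t^2$. Thus

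$$G_t\le\min\Big\{2,\ 4\sqrt\kappa\,\eta_t+\Big(2+\frac1{8\alpha}\Big)\eta_t^2\Big\}.$$

To bound $\eta_t$, retain each selection of client $k$ with probability $\rho/(2p_{k,t})$. The retained count before iteration $t$ is $\mathrm{Bin}(t-1,\rho/2)$. It is independent of the latency lists and is at most $c_{k,t}$. The second bound of Lemma 2 therefore gives $\mathbb E\eta_t^2\le80K/t$. Summing as in Appendix B,

$$\sum_t\mathbb EG_t\le C\sqrt{\kappa Kn}+C(1+1/\alpha)K\ln(1+n/K).$$

Finally, write $(c_k/n)_k=\bar p+W$, where $\bar p=\frac1n\sum_tp_t$. The vector $W$ is an average of martingale differences, so $\mathbb EW=0$ and $\mathbb E\|W\|^2\le m/n$. Expanding the quadratic $\Phi$ gives

$$\mathbb E\Phi(\bar p+W)\le\mathbb E\Phi(\bar p)+\lambda\mathbb E\|\bar p-p^*\|^2+2\lambda m/n .$$

By convexity and the left side of (17), $V_n-nV^*\le2\sum_t\mathbb EG_t+2\lambda m$. Since $\lambda m=\alpha K/m$, the theorem follows. ∎

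## Appendix E: Proof of Theorem 4

**(a)** Appendix A, applied to $\hat F$, gives $D_{\hat F}(\nu_t)\le\kappa:=C/\ln^2N$. By Lemma 1, the regret of iteration $t$ is at most $\min\{1,2\kappa+2\eta_t^2\}$. Apply (6) and sum over $t$.

**(b) Upper bound.** Put $\Gamma=\frac12(1-1/m)^m$. Below, $o(1)$ refers to $K\to\infty$, uniformly in the instance and the history.

Condition on $\mathcal H_t$, and let $\mathcal C$ range over the classes of equal signature, of which there are at most $\sqrt N$. Mixed blocks have probability $o(1)$. The selected block lies inside $\mathcal C$ with probability at most $|\mathcal C|/K$. In that event, random tie-breaking makes $\mathcal A_t$ a uniform $m$-subset of $\mathcal C$.

Sampling with replacement instead changes the expected duration by at most $m^2/|\mathcal C|$. Let $F_{\mathcal C}$ be the average of the true CDFs in $\mathcal C$. Since $m^2\sqrt N/K\to0$,

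$$\mathbb E[\tau_t\mid\mathcal H_t]\le\sum_{\mathcal C}\frac{|\mathcal C|}K\,\psi(F_{\mathcal C})+o(1).$$

The functional $\psi$ is concave, so it lies below its tangent at any CDF $Q$:

$$\psi(G)\le\psi_Q(G):=\int_0^1\big(1-Q^m-mQ^{m-1}(G-Q)\big)ds .$$

The tangent is affine in $G$, and is $m^2$-Lipschitz in $Q$ for the $L^1$ norm. By (4) and $|x-y|\le|x^{m/2}-y^{m/2}|^{2/m}$, the estimates $\hat F_k$ in one class are within $o(1)$ of each other in $L^1$.

In each class, take $Q$ to be one of these estimates. Since $L^*\ge\frac1K\sum_k\psi(F_k)$, we obtain

$$\mathbb E[\tau_t\mid\mathcal H_t]-L^*\le\frac1K\sum_k\big(\psi_{\hat F_k}(F_k)-\psi(F_k)\big)+o(1).\tag{18}$$

Each summand is the excess loss of the forecast $\hat F_k$ under the proper scoring rule generated by $\psi$. With $x=F_k(s)$ and $\hat x=\hat F_k(s)$, its integrand is

$$\binom m2x^{m-2}(\hat x-x)^2+O_m(|\hat x-x|^3).$$

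The maximum of $x^{m-1}(1-x)$ is attained at $x=1-1/m$. So after $j\ge1$ observations, the expected summand is at most $m\Gamma/j+O_m(j^{-3/2})$. For $j=0$ it is $O_m(1)$.

Unbiasedness gives $\frac mK\sum_t\mathbb P(c_{k,t}=j)=\mathbb P(c_k>j)$. By Jensen's inequality,

$$\sum_{j\ge1}\frac{\mathbb P(c_k>j)}j\le1+\ln(1+mu).$$

Summing (18) over $t$ now gives $R(n)/K\le\Gamma\ln u+O_m(1)+u\cdot o(1)$, as required.

**Lower bound.** Use the Bernoulli instances of Appendix C, now with a prior on a short interval $I$ around $1/m$. Choose a smooth prior density that vanishes at the endpoints and has finite Fisher information $\mathcal I$.

Inequality (9) still holds, with $\mu=\min_I(-\psi'')$ and $\bar R$ the worst regret over all instances. Proposition 1(ii) gives $nD^*\le3mu=o(K)$.

For an unbiased policy, $c_k$ is binomial and independent of $q_k$ and of the latency lists. By Chebyshev's inequality, $\mathbb P(c_k>j)\ge1-4/(mu)$ for $j\le mu/2$. The van Trees inequality [20] gives

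$$\mathbb E\big(q_k-\bar q_k^{(j)}\big)^2\ge\frac1{ja+\mathcal I},\qquad a=\mathbb E\frac1{q_k(1-q_k)}.$$

Substituting into (9), the iterated lower limit of $\bar R/(K\ln u)$ is at least $\mu/(2ma)$, uniformly over unbiased policies. As $I$ shrinks to $1/m$, this tends to

$$\frac1{2m}\cdot m(m-1)\Big(1-\frac1m\Big)^{m-2}\cdot\frac1m\Big(1-\frac1m\Big)=\Gamma .\qquad∎$$

## References

[1] D. Ben Ami, K. Cohen, and Q. Zhao, "Client selection for generalization in accelerated federated learning: A multi-armed bandit approach," arXiv:2303.10373, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] W. Xia, T. Q. S. Quek, K. Guo, W. Wen, H. H. Yang, and H. Zhu, "Multi-armed bandit based client scheduling for federated learning," arXiv:2007.02315, 2020.

[4] T. Huang et al., "An efficiency-boosting client selection scheme for federated learning with fairness guarantee," arXiv:2011.01783, 2020.

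[5] O. Peleg, N. Lang, D. Ben Ami, S. Rini, N. Shlezinger, and K. Cohen, "PAUSE: Low-latency and privacy-aware active user selection for federated learning," arXiv:2503.13173, 2025.

[6] Z. Chai et al., "TiFL: A tier-based federated learning system," *HPDC*, 2020.

[7] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NeurIPS*, 2016.

[8] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[9] Z. Zhuo and V. Nagarajan, "Near-optimal regret for semi-bandit learning of monotone stochastic problems," arXiv:2610.24446, 2026.

[10] R. Johari, V. Kamble, A. K. Krishnaswamy, and H. Li, "Exploration vs. exploitation in team formation," arXiv:1809.06937, 2018.

[11] A. Rajkumar, K. Mukherjee, and T. Tulabandhula, "Learning to partition using score based compatibilities," arXiv:1703.07807, 2017.

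[12] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A general theory for client sampling in federated learning," arXiv:2107.12211, 2021.

[13] S. Sekar, M. Vojnović, and S.-Y. Yun, "A test score-based approach to stochastic submodular optimization," *Management Science*, 2021.

[14] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, 1963.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[17] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*. Academic Press, 1967.

[18] L. K. Platzman and J. J. Bartholdi, "Spacefilling curves and the planar travelling salesman problem," *J. ACM*, 1989.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

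[21] T. Gneiting and A. E. Raftery, "Strictly proper scoring rules, prediction, and estimation," *J. Amer. Statist. Assoc.*, 2007.
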